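# Treewidth Thresholds for Subtraction-Free Geodesic Sinkhorn Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

GenusSink multiplies by the geodesic Sinkhorn kernel exactly, in almost linear time, on $n$-vertex graphs of treewidth $O(\log\log n)$. We determine how far this extends for *positive circuits*: fixed computations that add numbers and scale them by nonnegative constants, after unlimited pre-processing. Our lower bounds are unconditional within this model.

1. Circuits of size $n^{1+o(1)}$ exist for all weighted graphs of treewidth $k$ if and only if $k=o(\log n)$. Truly subquadratic ones exist if and only if $k=O(\log n)$. Allowing any constant-factor error in the kernel entries moves neither threshold.
2. For $k=\kappa\log n$ and large constant $\kappa$, the optimal exponent is $2-\widetilde\Theta(1/\kappa)$.
3. For exact circuits with log-domain constants, such as those of GenusSink, and fixed $k\ge4$, the optimal size lies between $\Omega(n(\log n/\log\log n)^{k-3})$ and $O(n\log^{k-1}n)$.

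The lower bounds are our contribution, while the upper bounds adapt known range searching methods. We also obtain a gap of $n/\mathrm{polylog}(n)$ between the SUM and OR complexity of a Boolean matrix.

## 1 Introduction & Related Work

Let $G$ be a weighted graph with shortest-path metric $d$. The entropic transport plan between two distributions $\mathbf p,\mathbf q$ on its vertices has the form
$$\mathrm{diag}(\mathbf x)\,\mathbf K^\epsilon_G\,\mathrm{diag}(\mathbf y),\qquad \mathbf K^\epsilon_G=\big[e^{-d(a,b)/\epsilon}\big]_{a,b\in V(G)}.$$
The Sinkhorn algorithm [1] finds it by alternating the updates $\mathbf x\leftarrow\mathbf p/(\mathbf K^\epsilon_G\mathbf y)$ and $\mathbf y\leftarrow\mathbf q/(\mathbf K^\epsilon_G\mathbf x)$. Each update, and each later query of the plan, is a multiplication by the same kernel.

The GenusSink algorithm of Choromanski, Long, Parashar and Saha [2] replaces a bounded genus graph by a graph of small treewidth $k$. It then applies the kernel of that graph in time $n\cdot\mathrm{poly}(k)\log^{\mathrm{poly}(k)}n$, using a separator-based data structure. In particular, it is exact and almost linear when the input has treewidth $O(\log\log n)$. This raises two questions. How large can the treewidth be? Must the power of the logarithm grow with it?

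The central routine of [2] only adds numbers and multiplies them by exponentials of distances. The single subtraction in the surrounding recursion corrects a double count and can be avoided. We therefore study **positive circuits**, which also cover nonnegative low-rank, sparse and hierarchical factorizations. They suit Sinkhorn iterations, which divide by the result and so need small relative error in every coordinate. **Log-domain circuits** are the special case whose constants are built from exponentials of algebraic numbers (Definition 2.2).

We answer both questions for these circuits. The table gives worst-case sizes, with $\lambda=(\log n)/k$, $\kappa=k/\log n$ and constants $c,C>0$. The last row omits polylogarithmic factors. All upper bounds are exact.

| Treewidth | Upper bound | Our lower bound | Lower bound applies to |
|---|---|---|---|
| $4\le k\le c\log n$ | $n(C\lambda)^{k-1}$ | $n(c\lambda/\log\lambda)^{k-3}$ | exact log-domain circuits |
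| $C\le k\le\log n$ | $n(C\lambda)^{k-1}$ | $n2^{ck}$ | positive circuits, constant-factor error |
| $C\log n\le k\le\log^2n$ | $n^{2-c/(\kappa\log^2(2\kappa))}$ | $n^{2-C/\kappa}$ | positive circuits, constant-factor error |

Range searching was brought to distance problems on small treewidth graphs by Cabello and Knauer [3], and analyzed for growing treewidth in [4, 5]. The upper bound in the last row uses the unbalanced recursion of Impagliazzo, Lovett, Paturi and Schneider [6] and Chan [7].

The closest earlier hardness result is due to Abboud, Vassilevska Williams and Wang [4]. Under the Strong Exponential Time Hypothesis, they exclude time $2^{o(k)}n^{2-\delta}$ for the diameter, using graphs from [8] that we also use. Their bound covers all algorithms, but it is conditional and does not address logarithmic factors. It also transfers to kernel products only at high accuracy. Indeed, randomized nonlinear sketches estimate $\mathbf K^\epsilon_G\mathbf y$, for $\mathbf y\ge0$, within a constant factor in near-linear time on every sparse graph [9].

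Classical unconditional bounds for monotone linear circuits, due to Nechiporuk, Mehlhorn and Pippenger (see [10]), need a matrix whose support contains no large rectangle. Our kernels have full support. We combine the classical argument with a rectangle inequality in the style of Razborov [11], proved with the conditioning of [12]. Comparing different intersection sizes is an idea of Klauck [13]. Communication bounds were applied to monotone arithmetic circuits in [14].

For range searching, Chazelle [15] proved an offline semigroup bound of $n(\log n/\log\log n)^{D-1}$ for boxes in $\mathbb R^D$. A separator produces only one-sided boxes, and the usual conversion to those doubles the dimension. We give a direct argument that avoids this loss.

Sec. 2 defines the model and states the upper bounds. Secs. 3.1 and 3.2 treat positive circuits, and Sec. 3.3 treats log-domain circuits. Sec. 4 concludes. The Appendix proves the upper bounds.

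## 2 Preliminaries

Graphs are connected and undirected, with positive edge lengths. We write $\log$ for the binary logarithm. A *rectangle* is a product of a set of rows and a set of columns.

### 2.1 Treewidth

A tree decomposition of $G$ is a tree of vertex sets, called bags. Each edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The treewidth is the least possible maximum bag size, minus one. If every edge meets a fixed set of $k$ vertices, which we call *hubs*, then the treewidth is at most $k$.

### 2.2 Positive & Log-Domain Circuits

**Definition 2.1 (positive circuit).** The *nodes* of a positive circuit are its inputs, followed by a sequence of *gates*. A gate computes $\alpha z'+\beta z''$, where $z',z''$ are earlier nodes and $\alpha,\beta\ge0$ are arbitrary reals labelling its two *wires*. Each output is assigned to a node. The *size* is the number of gates.

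For a nonnegative matrix $\mathbf M$ and $\rho\ge1$, let $\mathrm{size}_\rho(\mathbf M)$ be the least size of a positive circuit computing a positive multiple of some $\widetilde{\mathbf M}$ with $\mathbf M\le\widetilde{\mathbf M}\le\rho\mathbf M$ entrywise.

For a matrix with positive entries, passing to a submatrix does not increase this quantity. A positive diagonal scaling on both sides changes it by at most $2n$. Hence our bounds for positive circuits also apply to querying a transport plan with fully supported marginals.

The weight of a path is the product of its wire labels. For a node $z$, let $\mathbf v_z(b)$ be the total weight of the paths from input $b$ to $z$. Let $\mathbf u_z(a)$ be that of the paths from $z$ to output $a$, with the global scale factor absorbed. The paths through $z$ contribute exactly $\mathbf u_z\mathbf v_z^\top$, so
$$0\le\mathbf u_z\mathbf v_z^\top\le\widetilde{\mathbf M}.\tag{1}$$

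**Definition 2.2 (log-domain circuit).** A positive circuit is *log-domain* if each label is a finite sum of terms $\alpha e^w$, where $\alpha>0$ and $w$ are real algebraic numbers.

This includes every network of log-sum-exp operations with rational offsets.

**Theorem 2.3 (upper bounds, after [3, 5, 6, 7]).** There are absolute constants $c,C>0$ such that, for every $\epsilon>0$ and every $n$-vertex graph $G$ of treewidth at most $k$:

(a) if $2\le k\le\log n$, then $\mathrm{size}_1(\mathbf K^\epsilon_G)\le n(C\lambda)^{k-1}$, where $\lambda=(\log n)/k$;

(b) if $k=\kappa\log n$ with $1\le\kappa\le\log n$, then $\mathrm{size}_1(\mathbf K^\epsilon_G)=O(n^{2-c/(\kappa\log^2(2\kappa))}\log^Cn)$.

The circuits are log-domain whenever the edge lengths are rational multiples of $\epsilon$.

## 3 Lower Bounds

### 3.1 Positive Circuits for Intersection Matrices

Identify $\Omega=\{0,1\}^k$ with the subsets of $[k]$. For $0\le t<1$, let $M_t(a,b)=1$ if $a\cap b\ne\emptyset$, and $M_t(a,b)=t$ otherwise. An *intersection matrix* is a matrix $[M_t(a_i,b_j)]_{i,j\le n}$ with $a_i,b_j\in\Omega$.

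#### 3.1.1 An Overview

A small positive circuit builds almost all of its matrix from large rectangles. A large rectangle that avoids disjoint pairs covers pairs with $r$ common elements at least about $r$ times as heavily as pairs with one. An intersection matrix gives both kinds of pairs the same value, so it cannot be built this way.

We first prove the statement about circuits. We then prove the rectangle inequality on $\Omega\times\Omega$ and transfer it to a random $n\times n$ submatrix.

#### 3.1.2 Three lemmas about rectangles

Fix an integer $\tau\ge2$. Call a nonzero vector $\mathbf v\ge0$ *wide* if $\|\mathbf v\|_1\ge\tau\|\mathbf v\|_\infty$. The *mass* of a matrix is the sum of its entries.

**Lemma 3.1.** Suppose that a positive circuit of size $s$ computes an $n\times n$ matrix $\widetilde{\mathbf M}$ with entries at most $\rho$. Then $\widetilde{\mathbf M}$ is a sum of matrices $\mathbf u\mathbf v^\top$ with $\mathbf u,\mathbf v$ wide, plus a nonnegative matrix of mass at most $(2s+n)\rho\tau^2$.

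*Proof.* While some gate $z$ has both $\mathbf u_z$ and $\mathbf v_z$ wide in the current circuit, set its two labels to zero. This subtracts $\mathbf u_z\mathbf v_z^\top$ from the matrix, and it happens at most once per gate.

Consider the final circuit. Each row that is not wide has mass at most $\tau\rho$. The vector $\mathbf v$ of an input is not wide. So every path to an output with a wide row uses a wire $z'\to z$ such that $\mathbf v_z$ is wide and $\mathbf v_{z'}$ is not. Then $\mathbf u_z$ is not wide either.

If this wire has label $\alpha$, the paths through it contribute $\alpha\mathbf u_z\mathbf v_{z'}^\top$. This matrix has entries at most $\rho$, and hence mass at most $\rho\tau^2$. There are $2s$ wires. ∎

Fix an integer $r\ge2$ with $k\ge2r$, and let $0<p\le1/3$. Let $\pi$ be the law on $\Omega$ with independent $\mathrm{Bernoulli}(p)$ coordinates. Let $\nu$ be the law of two independent such bits, conditioned on not both being $1$.

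Choose distinct coordinates $\sigma_1,\dots,\sigma_r$ uniformly at random. For $I,J\subseteq[r]$, define a random pair $(a,b)$ by setting
$$a_{\sigma_i}=\mathbf 1[i\in I],\qquad b_{\sigma_i}=\mathbf 1[i\in J],$$
and drawing the other coordinate pairs independently from $\nu$. Call its law $\mu_{I,J}$, and put
$$\mu_0=\mu_{\{1\},\{2\}},\qquad\mu_1=\mu_{\{1\},\{1\}},\qquad\mu_r=\mu_{[r],[r]}.$$
Under these three laws, $|a\cap b|$ equals $0$, $1$ and $r$ respectively.

**Lemma 3.2.** There is a probability measure $\bar\mu$ such that, for every $\eta>0$ and every rectangle $R\subseteq\Omega\times\Omega$,
$$r\mu_1(R)\le\mu_r(R)+\tbinom r2\mu_0(R)+r^2\eta\,\bar\mu(R)+4r^2e^{-\eta^2pk/64}.$$
All four measures have density at most $p^{-2r}e^{2kp^2}$ with respect to $\pi\otimes\pi$.

*Proof.* Sample from $\nu$ as follows. A fair coin selects $a$ or $b$ as the *owner* of the coordinate. The owner gets a $\mathrm{Bernoulli}(q)$ bit, where $q=2p/(1+p)\in[p,1/2]$, and the other side gets $0$.

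Let $\omega$ consist of $\sigma_1,\dots,\sigma_r$ and the coins of the other coordinates. Given $\omega$, the vectors $a$ and $b$ are independent. Write $R=X\times Y$, and let $f(I)$ and $g(J)$ be the conditional probabilities of $a\in X$ and $b\in Y$. Then $\mu_{I,J}(R)=\mathbb E_\omega f(I)g(J)$. Put $Z_I=f(I)g(I)$.

*Step 1: adding a common element rarely decreases $Z$.* Fix $I\subset[r]$ and $l\in[r]\setminus I$, and condition on the $\sigma_i$ with $i\ne l$. Set these $r-1$ coordinates as in $\mu_{I,I}$. Draw all the other $k'=k-r+1\ge k/2$ coordinates from $\nu$, with coin vector $T$.

Let $m$ be the probability of $R$ in this experiment, and suppose first that $m>0$. For a free coordinate $w$, let $q_w(T)$ be the probability, given $T$ and $R$, that its owner's bit is $1$.

Conditioning on $R$ produces a law with relative entropy $\ln(1/m)$ from the original one. Apply the chain rule, superadditivity with respect to a product measure, and the bound $\mathrm{KL}(x\|q)\ge(q-x)^2/(2q)$ for $x\le q$. This gives
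$$\frac q2\sum_w\mathbb E\big[(1-q_w(T)/q)_+^2\mid R\big]\le\ln(1/m).$$
For a uniformly random $w$, Cauchy–Schwarz yields
$$\mathbb E_w\mathbb E\big[(1-q_w(T)/q)_+\mid R\big]\le\min\Big\{1,\,2\sqrt{\ln(1/m)/(pk)}\Big\}.\tag{2}$$

Take $\sigma_l=w$. Abbreviate $f_0=f(I)$ and $f_1=f(I\cup\{l\})$, and likewise for $g$. If $a$ owns $w$, then
$$\Pr[R\mid T]=((1-q)f_0+qf_1)g_0,\qquad q_w(T)\Pr[R\mid T]=qf_1g_0.$$
Therefore $\Pr[R\mid T](1-q_w(T)/q)=(1-q)g_0(f_0-f_1)$. The symmetric identity holds if $b$ owns $w$. We also have
$$(f_0g_0-f_1g_1)_+\le g_0(f_0-f_1)_++f_0(g_0-g_1)_+.$$

Each owner has probability $1/2$, and $1-q\ge1/2$. So $\mathbb E(Z_I-Z_{I\cup\{l\}})_+$ is at most $4m$ times the left side of (2). Put $\delta=e^{-\eta^2pk/64}$. The resulting bound is at most $\eta m$ if $m\ge\delta$, and at most $4\delta$ otherwise. If $m=0$, then $Z_I=0$.

Averaging over the conditioned coordinates, we obtain
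$$\mathbb E(Z_I-Z_{I\cup\{l\}})_+\le\eta\,\mu_I^l(R)+4\delta,\tag{3}$$
where $\mu_I^l$ is $\mu_{I,I}$ with coordinate $\sigma_l$ redrawn from $\nu$.

*Step 2: combining the $r$ elements.* Write $Z_i=Z_{\{i\}}$. Then
$$\sum_iZ_i\le\max_iZ_i+\sum_{i<j}\min(Z_i,Z_j)\le Z_{[r]}+\sum_i(Z_i-Z_{[r]})_++\sum_{i<j}\sqrt{Z_iZ_j}.$$
By the AM–GM inequality, $2\sqrt{Z_iZ_j}\le f(\{i\})g(\{j\})+f(\{j\})g(\{i\})$. Each of these two products has expectation $\mu_0(R)$.

Bound $(Z_i-Z_{[r]})_+$ by telescoping along a fixed chain from $\{i\}$ to $[r]$. Apply (3) to each of the $r(r-1)$ steps, and let $\bar\mu$ be the average of the measures $\mu^l_I$ that occur. Taking expectations proves the inequality.

Finally, each measure is a mixture of laws that fix at most $r$ coordinate pairs and draw the rest from $\nu$. Its density is thus at most $p^{-2r}(1-p^2)^{-k}\le p^{-2r}e^{2kp^2}$. ∎

**Lemma 3.3.** Let $n\ge2$, $0<\theta\le1\le W$ and $\psi:\Omega^2\to[-W,W]$. Suppose that $\mathbb E_{\pi\otimes\pi}[\psi\mathbf 1_R]\le\theta n^{-4}$ for every rectangle $R$. Draw $a_1,\dots,a_n,b_1,\dots,b_n$ independently from $\pi$. There is an integer $\tau\ge2$ with $\tau=O(k^2(W/\theta)^4)$ such that, with probability at least $1-2/n$, every $\tau\times\tau$ submatrix of $[\psi(a_i,b_j)]$ has average at most $5\theta$.

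*Proof.* Call $X\subseteq\Omega$ *large* if $\pi(X)\ge n^{-2}$. For large $X$, put $\psi_X(b)=\mathbb E[\psi(a,b)\mid a\in X]$.

By Hoeffding's inequality and a union bound over $b$, some list of $h=\lceil2(k+2)W^2/\theta^2\rceil$ points $a$ has empirical average within $\theta$ of $\psi_X(b)$ for every $b$. Let $Y$ be the set of $b$ where this empirical average exceeds $2\theta$. On $Y$ we have $\psi_X>\theta$, so the hypothesis gives $\pi(Y)\le n^{-2}$. Outside $Y$ we have $\psi_X\le3\theta$.

At most $2^{kh}$ sets $Y$ arise, since each is determined by its list. A given one contains more than $kh$ sampled columns with probability at most $n^{-kh-1}$. With probability at least $1-1/n$, none does. Fix such columns.

Let $h'=\lceil khW/\theta\rceil$. For every set $B$ of $h'$ column indices and every large $X$, the average of $\psi_X$ over $B$ is at most $4\theta$. Hence the set
$$X_B=\Big\{a:\ \tfrac1{h'}\textstyle\sum_{j\in B}\psi(a,b_j)>4\theta\Big\}$$
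is not large. There are at most $n^{h'}$ sets $B$. With probability at least $1-1/n$, no $X_B$ contains more than $h'$ sampled rows.

Take $\tau=\lceil h'W/\theta\rceil$. Every $\tau\times h'$ submatrix then has average at most $5\theta$. Averaging over subsets of columns gives the claim. ∎

#### 3.1.3 From rectangles to circuit size

**Theorem 3.4.** Fix $t\in[0,1)$ and $\rho\ge1$ such that
$$\rho\big(1+\tbinom r2t\big)<r\quad\text{for some integer }r\ge2.\tag{4}$$
There is a constant $C$ such that, for large $n$ and $C\log n\le k\le\log^2n$, some $n\times n$ intersection matrix $\mathbf M$ on $k$ coordinates satisfies
$$\mathrm{size}_\rho(\mathbf M)\ge n^{2-C(\log n)/k}/\log^Cn.$$

*Proof.* Implicit constants may depend on $t,\rho,r$. Set
$$\gamma=\min\{1,\,r-\rho(1+\tbinom r2t)\},\quad\eta=\frac\gamma{2r^3},\quad\theta=\frac\gamma{40\rho},\quad p=\frac{320\ln n}{\eta^2k}.$$
Let $\psi^+$ be the density of $r\mu_1$, and $\psi^-$ the density of $\mu_r+\binom r2\mu_0+r^2\eta\bar\mu$. Put $\psi=\psi^+-\psi^-$.

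For large $C$ we have $p\le1/3$, and Lemma 3.2 gives
$$\psi^++\psi^-\le W:=2r^2p^{-2r}e^{2kp^2}\le n^{O((\log n)/k)}\log^{O(1)}n.$$
Increasing $C$, we may assume that $W\le n^{1/20}$. The same lemma bounds the integral of $\psi$ over any rectangle by $4r^2n^{-5}\le\theta n^{-4}$. So Lemma 3.3 applies.

The function $\chi=(\psi^+-\rho\psi^-)M_t$ has mean at least
$$r-\rho-\tbinom r2\rho t-\rho r^2\eta\ge\gamma/2.$$
Its average over the sampled matrix has variance at most $2(\rho W)^2/n=o(1)$. We can therefore fix a sample for which this average is at least $\gamma/4$ and the conclusion of Lemma 3.3 holds. Let $\mathbf M$ be its intersection matrix.

Suppose that a circuit of size $s$ computes $\widetilde{\mathbf M}$, up to scale, with $\mathbf M\le\widetilde{\mathbf M}\le\rho\mathbf M$. Entrywise, $\psi\widetilde{\mathbf M}\ge\chi$.

A wide vector of sum one is a convex combination of uniform distributions on $\tau$-element sets. So $\langle\psi,\mathbf u\mathbf v^\top\rangle\le5\theta\|\mathbf u\|_1\|\mathbf v\|_1$ for wide $\mathbf u,\mathbf v$. The wide terms in Lemma 3.1 have total mass at most $\rho n^2$. Thus
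$$\gamma n^2/4\le\langle\psi,\widetilde{\mathbf M}\rangle\le5\theta\rho n^2+W(2s+n)\rho\tau^2.$$
Since $5\theta\rho=\gamma/8$, we get $2s+n=\Omega(n^2/(k^4W^9))$. The right side grows faster than $n$, and the bound on $W$ finishes the proof. ∎

**Remark 3.5.** Take $t=0$, $\rho=1$ and $k=\lfloor\log^2n\rfloor$. The Boolean matrix $\mathbf M$ is a union of $k$ all-ones rectangles, so it has an OR circuit of size $O(n\log^2n)$. Every circuit computing it with additions has size at least $n^2/\mathrm{polylog}(n)$. This gap is optimal up to logarithmic factors. The best earlier gap known to us is $\Omega(\sqrt n/\log^2n)$, due to Find et al. [16].

### 3.2 From Intersection Matrices to Small Treewidth Graphs

**Theorem 3.6.** Fix $\epsilon>0$ and $\rho\ge1$. There are $c,C>0$ such that the following hold for large $n$.

(a) For $C\log n\le k\le\log^2n$, some weighted $n$-vertex graph $G$ of treewidth at most $k$ has
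$$\mathrm{size}_\rho(\mathbf K^\epsilon_G)\ge n^{2-C(\log n)/k}/\log^Cn.$$
If $\rho<2/(1+e^{-1/\epsilon})$, then $G$ can be taken unweighted and of diameter at most $3$.

(b) For $C\le k\le\log n$, some weighted $n$-vertex graph $G$ of treewidth at most $k$ has $\mathrm{size}_\rho(\mathbf K^\epsilon_G)\ge n2^{ck}$.

*Proof.* (a) Choose a length $\ell$ such that $t=e^{-\ell/\epsilon}$ satisfies (4). Any integer $r>\rho$ works once $\ell$ is large. In the unweighted case take $\ell=1$ and $r=2$.

Apply Theorem 3.4 with $\lfloor(n-k)/2\rfloor$ rows and $\lfloor k/2\rfloor$ coordinates. Form a clique with one hub per coordinate and two extra hubs. Add a vertex for each row and each column, and join it to the hubs in its set. Join all rows to the first extra hub and all columns to the second. Attach leaves to a hub until there are $n$ vertices, and give every edge length $\ell$.

There are at most $k$ hubs, and any two vertices are at most three edges apart. A row and a column are at distance $2\ell$ if their sets intersect, and $3\ell$ otherwise. So the kernel contains $t^2\mathbf M$ as a submatrix. Adjusting $C$ proves (a).

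(b) Let $C'\ge1$ be the constant in (a) for error $2\rho$, and put $m=\lfloor2^{k/(4C')}\rfloor$. For large $k$, part (a) gives an $m$-vertex graph $H$ of treewidth at most $k$ with $\mathrm{size}_{2\rho}(\mathbf K^\epsilon_H)\ge m^{3/2}$.

Connect $\lfloor n/m\rfloor$ copies of $H$ and the leftover vertices by long bridges. All kernel entries between different copies are then at most some $\beta$, which we can make arbitrarily small.

Suppose that a circuit of size $s<\lfloor n/m\rfloor m^{3/2}$ approximates the kernel within $\rho$. For a gate $z$, let $h_{ij}(z)$ be the largest entry of $\mathbf u_z\mathbf v_z^\top$ between copies $i$ and $j$. By (1), for $i\ne j$,
$$h_{ii}(z)h_{jj}(z)=h_{ij}(z)h_{ji}(z)\le(\rho\beta)^2.$$
Thus each gate has $h_{ii}(z)>\rho\beta$ for at most one $i$. Some copy $i$ has fewer than $m^{3/2}$ such gates.

Delete all other gates. Each entry in block $(i,i)$ drops by at most $s\rho\beta$. For small $\beta$, the remaining block lies between $\mathbf K^\epsilon_H/2$ and $\rho\mathbf K^\epsilon_H$, contradicting the choice of $H$. So the size is at least $n\sqrt m/2\ge n2^{ck}$. ∎

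Combining this with Theorem 2.3 locates both thresholds. For the first, note that $(C\lambda)^k=n^{\log(C\lambda)/\lambda}$.

**Corollary 3.7.** Fix $\epsilon>0$ and $\rho\ge1$, and let $k=k(n)\ge2$. The maximum of $\mathrm{size}_\rho(\mathbf K^\epsilon_G)$ over weighted $n$-vertex graphs of treewidth at most $k$ is

- $n^{1+o(1)}$ if and only if $k=o(\log n)$;
- $O(n^{2-\delta})$ for some $\delta>0$ if and only if $k=O(\log n)$.

### 3.3 Log-Domain Circuits & the Power of the Logarithm

Exactness lets us place the nodes of a log-domain circuit in $\mathbb R^{k-1}$. A path from an input $b$ to an output $a\ge b$ then stays in the box between them. We charge the path to a wire at which it stops being close to $b$. That wire nearly determines both $b$ and the shape of the box, so few paths are charged to it.

**Theorem 3.8.** There is an absolute constant $c>0$ such that the following holds. Let $\epsilon>0$, $4\le k\le c\log n$ and $\lambda=(\log n)/k$. There is an $n$-vertex graph $G$ of treewidth at most $k$, with edge lengths that are integer multiples of $\epsilon$, such that every log-domain circuit computing $\mathbf K^\epsilon_G$ exactly has size at least
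$$n\,(c\lambda/\log\lambda)^{k-3}.$$

*Proof.* Put $D=k-1$ and $E=\lceil4D\log\lambda\rceil$. Let $N=2^L$ be the largest power of two with $2N+k\le n$. Since $\lambda\ge1/c$ is large,
$$D\le E\le L,\qquad\binom{2L+D}{D}\le\Big(\frac{e(2L+D)}D\Big)^D\le\lambda^{2D}\le2^{E/2}.\tag{5}$$

*The points.* A *point* is a tuple of $D$ integers with $2L$ binary digits each. We write $b\le a$ for coordinatewise inequality. Let $\mathrm{lcp}(x,y)\in\mathbb Z^D$ list the lengths of the longest common prefixes of corresponding coordinates. Call $x$ and $y$ *close* if these lengths sum to at least $L+E$. Every point is close to itself.

Choose $N$ input points and $N$ output points independently and uniformly. By (5), a given input is close to a fixed point with probability at most
$$\binom{L+E+D-1}{D-1}2^{-L-E}\le2^{-E/2}/N.$$
Let $m=\lceil6LD/E\rceil$. The probability that some point is close to $m$ or more inputs is at most $2^{2LD}2^{-Em/2}\le2^{-LD}$.

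A *shape* is a vector $\mathbf j\in\mathbb Z_{\ge0}^D$ with sum $L$. For an input $b$, call $(b,\mathbf j)$ *active* if some output $a\ge b$ has $\mathrm{lcp}(a,b)=\mathbf j$.

With probability $2^{-D}$, digit $j_i+1$ of $b_i$ is zero for all $i$. In that case each output qualifies with probability $2^{-D}/N$, so some output does with probability at least $2^{-D-1}$. The expected fraction of active pairs is therefore at least $2^{-2D-1}$. Hence the fraction is at least $2^{-2D-2}$ with probability at least $2^{-2D-2}>2^{-LD}$.

We can thus fix the points so that:

1. every point is close to fewer than $m$ inputs;
2. at least $2^{-2D-2}N\binom{L+D-1}{D-1}$ pairs are active.

*The graph.* Take hubs $0,\dots,D$ and one vertex for each input and each output. Measure lengths in units of $\epsilon$. Put $\Lambda=4^{L+1}$ and $a_0=b_0=0$. Join each output $a$ to hub $i$ by an edge of length $\Lambda+a_i$, and each input $b$ to hub $i$ by an edge of length $\Lambda-b_i$. Pad with leaves at a hub. There are $k$ hubs, so the treewidth is at most $k$.

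A path from $b$ to $a$ with more than two edges has at least four, and hence length at least $3\Lambda$. Therefore
$$d(a,b)=2\Lambda+\min_{0\le i\le D}(a_i-b_i)\le2\Lambda,\tag{6}$$
with equality exactly when $b\le a$.

*Placing the nodes.* Consider an exact log-domain circuit of size $s$. We use the Lindemann–Weierstrass theorem [17]: exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.

Expand the entry $e^{-d(a,b)}$ over circuit paths into terms $\alpha e^w$. All $\alpha$ are positive, so every term has $w=-d(a,b)$. In particular, $\mathbf u_z(a)\mathbf v_z(b)$ is an algebraic multiple of $e^{-d(a,b)}$ for every node $z$.

Suppose that this product is positive for both $(a,b)$ and $(a',b')$. The matrix $\mathbf u_z\mathbf v_z^\top$ has rank one, so a second application of the theorem gives
$$d(a,b)+d(a',b')=d(a,b')+d(a',b).\tag{7}$$

Call $(a,b)$ *tight at $z$* if $b\le a$ and $\mathbf u_z(a)\mathbf v_z(b)>0$. If $(a,b)$ and $(a',b')$ are both tight at $z$, then (6) and (7) force $b'\le a$. For a node with a tight pair, let $\zeta(z)$ be the coordinatewise maximum of the inputs in its tight pairs. Then
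$$b\le\zeta(z)\le a\quad\text{for every pair }(a,b)\text{ tight at }z.\tag{8}$$

*Charging.* For each active $(b,\mathbf j)$, choose a witnessing output $a$ and a circuit path of positive weight from $b$ to $a$. By (8), every node $z$ on the path satisfies $\mathrm{lcp}(b,\zeta(z))\ge\mathbf j$. At the first node, $\zeta(z)=b$.

If $b$ is close to $\zeta(z)$ at the last node, charge $(b,\mathbf j)$ to the output $a$. Since $a$ and $b$ determine $\mathbf j$, each output receives at most $m$ charges.

Otherwise, charge it to a wire $z'\to z$ of the path such that $b$ is close to $\zeta(z')$ but not to $\zeta(z)$. For a given wire there are at most $m$ choices of $b$. For each of them, $\mathrm{lcp}(b,\zeta(z))-\mathbf j$ is a nonnegative vector with a fixed sum less than $E$. This leaves at most $\binom{E+D-1}{D-1}$ choices of $\mathbf j$. Consequently,
$$(2s+N)\,m\binom{E+D-1}{D-1}\ge2^{-2D-2}N\binom{L+D-1}{D-1}.$$

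The ratio of the binomial coefficients is at least $(L/2E)^{D-1}$, and $m\le7LD/E$. So
$$2s+N\ge\frac{N}{14D\,2^{2D+2}}\Big(\frac L{2E}\Big)^{D-2}.$$
Here $N=\Theta(n)$, $L/E=\Theta(\lambda/\log\lambda)$ and $D-2=k-3\ge1$. The claim follows for small enough $c$. ∎

**Remark 3.9.** At treewidth $k=\Theta(\log\log n)$, the regime of [2], Theorems 2.3 and 3.8 show that the worst-case size of exact log-domain circuits is $n(\log n)^{(1+o(1))k}$. Here edge lengths are rational multiples of $\epsilon$. In particular, this size is not $n\cdot\mathrm{polylog}(n)$.

## 4 Conclusion

For positive circuits, the almost linear kernel multiplication of GenusSink extends to treewidth $o(\log n)$ and no further. Every polynomial saving over brute force disappears at treewidth $\omega(\log n)$. Both statements allow constant-factor errors. For exact log-domain circuits and fixed treewidth $k\ge4$, the best exponent of the logarithm lies between $k-3$ and $k-1$.

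## References

[1] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS, 2013.

[2] K. Choromanski, D. Long, A. Parashar, D. Saha. Near-linear time generalized Sinkhorn algorithms for bounded genus graphs. arXiv:2605.09782, 2026.

[3] S. Cabello, C. Knauer. Algorithms for graphs of bounded treewidth via orthogonal range searching. *Computational Geometry*, 2009.

[4] A. Abboud, V. Vassilevska Williams, J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. SODA, 2016.

[5] K. Bringmann, T. Husfeldt, M. Magnusson. Multivariate analysis of orthogonal range searching and graph distances. *Algorithmica*, 2020.

[6] R. Impagliazzo, S. Lovett, R. Paturi, S. Schneider. 0-1 integer linear programming with a linear number of constraints. arXiv:1401.5512, 2014.

[7] T. M. Chan. Speeding up the Four Russians algorithm by about one more logarithmic factor. SODA, 2015.

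[8] L. Roditty, V. Vassilevska Williams. Fast approximation algorithms for the diameter and radius of sparse graphs. STOC, 2013.

[9] E. Cohen, H. Kaplan. Spatially-decaying aggregation over a network. *JCSS*, 2007.

[10] S. Jukna, I. Sergeev. Complexity of linear Boolean operators. *Foundations and Trends in Theoretical Computer Science*, 2013.

[11] A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.

[12] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[13] H. Klauck. A strong direct product theorem for disjointness. STOC, 2010.

[14] A. Chattopadhyay, R. Datta, P. Mukhopadhyay. Lower bounds for monotone arithmetic circuits via communication complexity. STOC, 2021.

[15] B. Chazelle. Lower bounds for off-line range searching. *Discrete & Computational Geometry*, 1997.

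[16] M. Find, M. Göös, M. Järvisalo, P. Kaski, M. Koivisto, J. Korhonen. Separating OR, SUM, and XOR circuits. *JCSS*, 2016.

[17] A. Baker. *Transcendental Number Theory*, Chapter 1. Cambridge University Press, 1975.

[18] P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 2020.

## A Subtraction-free circuits for small treewidth graphs

We prove Theorem 2.3. A *dominance matrix* with rows $A$ and columns $B$ is specified by $D$ linear orders on $A\sqcup B$. Its entry $(a,b)$ is $1$ if $b$ precedes $a$ in every order, and $0$ otherwise.

### A.1 From kernels to dominance matrices

Fix a tree decomposition of width at most $k$, and let $G^+$ be the graph obtained by making every bag a clique. Distances always refer to $G$. We compute the kernel restricted to a set $U$, starting from $U=V(G)$.

By the centroid argument, some bag $S$ leaves at most $|U|/2$ vertices of $U$ in each component of $G^+-S$. Group the components so that $U\setminus S$ splits into sets $A,B$ of size at most $2|U|/3$. Recurse on $A$ and $B$, and handle the rows and columns in $U\cap S$ directly.

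Each component has at most $k$ neighbours in $S$, since $G^+$ has no $K_{k+2}$ minor. So $A$ splits into at most $k+1$ groups, each separated from $B$ by at most $k$ vertices.

Within a group, assign $(a,b)$ to the first separating vertex $x$ that minimizes $d(a,x)+d(x,b)$. For fixed $x$, this condition compares
$$d(x,b)-d(x',b)\quad\text{with}\quad d(a,x')-d(a,x),$$
strictly or weakly, for each other separating vertex $x'$. It therefore defines a dominance matrix with $D=k-1$ orders, after padding with trivial orders. Scaling its rows by $e^{-d(a,x)/\epsilon}$ and its columns by $e^{-d(x,b)/\epsilon}$ gives the assigned kernel entries.

The block $B\times A$ is treated in the same way. Each recursive call uses $O(k^2)$ dominance matrices and $O(k^2|U|)$ further gates. The recursion has $O(\log n)$ levels, and the sets $U$ on each level are disjoint.

### A.2 Few orders

Let $N=|A|+|B|\le2^h$. One order costs $O(N)$ gates, by prefix sums. With more orders, split at the median of the first. Recurse on both halves, and handle the upper rows against the lower columns with one order fewer.

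By Pascal's identity, the cost is $O(N\binom{h+D-1}{D-1})$. The whole kernel thus costs
$$O\Big(k^2n\log n\binom{\lceil\log n\rceil+k-2}{k-2}\Big)\le n(C\lambda)^{k-1},$$
which proves (a).

### A.3 Many orders

Let $0<\delta\le1/2$ satisfy $\xi:=8\delta\ln(1/\delta)\le1/4$, and put $\beta=(1-8\xi^2)^{-1}$. An all-ones rectangle costs at most its number of rows plus its number of columns. We claim that the ones of an $x\times y$ dominance matrix can be partitioned into rectangles of total cost at most
$$\xi^{-2}\beta^D(x^{1-\delta}y+xy^{1-\delta}).\tag{9}$$

This is clear if $D=0$ or the matrix is empty. Otherwise, we use induction on $x+y$. Give each element a unit interval along the first order. By continuity, there is a threshold at which the fraction of rows above equals the fraction of columns below. Call this fraction $\alpha$, and put $\bar\alpha=1-\alpha$.

Remove an element at the threshold, covering its ones at cost at most $x+y$. Three subproblems remain, of dimensions at most $\alpha x\times\alpha y$, $\bar\alpha x\times\alpha y$ and $\alpha x\times\bar\alpha y$. The first has $D-1$ orders. Their total cost is at most (9) multiplied by
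$$F=\alpha^{2-\delta}/\beta+\alpha\bar\alpha^{1-\delta}+\alpha^{1-\delta}\bar\alpha.$$

Concavity gives $\alpha^{1-\delta}\le\alpha+\delta\bar\alpha$. Considering $\bar\alpha\ge\delta^4$ and $\bar\alpha<\delta^4$ separately gives $\bar\alpha^{1-\delta}\le(1+\xi)\bar\alpha+\delta^2$. Since $2\delta\le\xi$,
$$F\le1-\bar\alpha^2-8\xi^2\alpha^2+2\xi\bar\alpha+\delta^2\le1-\xi^2.$$
The last step uses $2\xi\bar\alpha\le\bar\alpha^2/2+2\xi^2$ and $\bar\alpha^2/2+8\xi^2\alpha^2\ge4\xi^2$. The remaining $\xi^2$ fraction of (9) pays for the removed element, which proves the claim.

For $k=\kappa\log n$, take $\delta=c'/(\kappa\log^2(2\kappa))$ with a small absolute constant $c'$. Then $\beta^D\le e^{16\xi^2k}\le n^{\delta/2}$. Summing over the recursion of Sec. A.1 gives size $n^{2-\delta/2}\log^{O(1)}n$, which proves (b). ∎

## B Limitations

The lower bounds concern multiplication by the kernel, or by a fixed entrywise approximation of it. They do not cover subtraction, division by input-dependent values, or branching on the input vector. They also do not bound other methods of solving entropic transport. The hard graphs have small treewidth but unbounded genus.

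We do not know whether Theorem 3.8 holds for arbitrary nonnegative constants. Such constants can simulate subtraction inside a small perturbation [18], which is an obstacle to extending the proof.
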